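# A Short Regret Proof for Online Stackelberg Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Papadimitriou and Roughgarden showed that a leader facing known, *locally controllable* dynamics can obtain $O(\sqrt T)$ regret against the best fixed state. We give a half-page, self-contained proof of their theorem, with the same algorithm, regularizers and constant. The proof uses no regret bound for online convex optimization. One two-sided inequality shows both that every target is reachable and that each state is a small perturbation of a point chosen with one round of foresight. We also show that the resulting bound is optimal up to a universal constant.

## 1 Introduction

When a leader interacts repeatedly with an adaptive agent, the agent's behavior can be treated as a state which the leader steers a little in each round. Brown et al. (2024) formalized this view through *local controllability*, and applied it to performative prediction, recommendations, pricing and play against learners. Their main result (their Theorem 1) bounds the regret of an algorithm, NestedOCO, which steers the state along the iterates of Follow the Regularized Leader (FTRL) on a contracted copy of the state space.

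Their proof imports two results about FTRL (their Propositions 4 and 5). A step bound shows that the iterates can be followed. A regret bound controls the loss on the contracted space, and a further estimate transfers it to the whole space. After recalling the model in Section 2, we show in Section 3 that this work can be done by bounding, from both sides, the one-round change in the minimum value of the FTRL objective.

- **Reachability:** Comparing the two sides shows that the next target is within reach.
- **Regret:** Summing the lower side bounds the loss of the *next* target. The cost of lagging one round behind it and the cost of contraction then form a single term.

The algorithm is theirs and the underlying inequalities are classical, so the simplification lies in the length and prerequisites of the complete argument, rather than in a new method. Written out from the definitions, it is about as long as the original is with both FTRL results assumed.

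### 1.1 Related Work

**Online control.** The only earlier proof of the theorem that we know is in Appendices B and C of Brown et al. (2024). We retain their observation that the contracted space stays away from the boundary, which goes back to Flaxman et al. (2005). They remark that online gradient descent (Zinkevich, 2003) could replace FTRL. That route gives a theorem about a different algorithm, and still combines a step bound, a regret bound and a transfer estimate. More recently, Xu (2026) reduced the control of linear systems to online learning with switching costs. There movement is priced, whereas here it is constrained.

**Stability and regret.** The closest analysis to ours is that of Saha et al. (2012), who bound the regret of FTRL through its stability and its "forward regret". The two halves of our inequality (4) are the optimality inequalities in their stability argument. Summing the lower half gives the be-the-leader inequality of Kalai and Vempala (2005). Tracking the optimal value of the regularized objective is also standard (Nesterov, 2009; McMahan, 2017). Using one sandwich twice, by comparing its ends and by summing it, follows the usual proof of the payment lemma of Myerson (1981).

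**Lower bounds.** Our lower bound holds random signs fixed over blocks of rounds, as Kumar et al. (2023) do for online optimization with memory. We add a wedge-shaped state space in which the controller must pay for the ability to move.

## 2 Model and Preliminaries

Norms are Euclidean, and $\mathcal B_\epsilon(y)$ is the closed ball of radius $\epsilon$ about $y$. The action space $\mathcal X$ and state space $\mathcal Y$ are compact and convex, with $\mathcal B_r(0)\subseteq\mathcal Y\subseteq\mathcal B_R(0)$ for some $r>0$.

Play starts at $y_0=0$. In round $t$ we know a continuous map $D_t:\mathcal X\times\mathcal Y\to\mathcal Y$, which may depend on the past. We choose $x_t$, and the state becomes $y_t=D_t(x_t,y_{t-1})$. An adversary then reveals a convex $L$-Lipschitz loss $f_t:\mathcal Y\to\mathbb R$. Regret is

$$\mathrm{Reg}_T=\max_{y^*\in\mathcal Y}\ \sum_{t=1}^T\big(f_t(y_t)-f_t(y^*)\big).$$

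A function $F$ is *$\mu$-strongly convex* if, for all $z,u$ in its domain and $\lambda\in[0,1]$,

$$F((1-\lambda)z+\lambda u)\le(1-\lambda)F(z)+\lambda F(u)-\tfrac{\mu}{2}\lambda(1-\lambda)\|u-z\|^2 .$$

### 2.1 Locally Controllable Dynamics

Write $\pi(y)$ for the distance from $y$ to the boundary of $\mathcal Y$.

**Definition 1 (Local Controllability; Brown et al., 2024).** Let $\rho\in(0,1]$. An instance is *$\rho$-locally controllable* if, for every $t$ and $y\in\mathcal Y$, each point of $\mathcal B_{\rho\pi(y)}(y)$ equals $D_t(x,y)$ for some $x\in\mathcal X$.

## 3 Regret Bounds for Locally Controllable Dynamics

We state the algorithm and its guarantee in Section 3.1, and give a matching lower bound in Section 3.2.

### 3.1 Nonlinear Control via One Round of Foresight

Fix any $\gamma$-strongly convex $\psi:\mathcal Y\to\mathbb R$ which is minimized at $0$ and whose values differ by at most $G$. The parameters of Brown et al. (2024) are

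$$\eta=\sqrt{\frac{G\gamma}{(1+\frac{R}{r\rho})TL^2}},\qquad \delta=\frac{\eta L}{r\rho\gamma},\qquad \widetilde{\mathcal Y}=(1-\delta)\mathcal Y .$$

We write out their algorithm with the FTRL objective divided by $\eta$, which leaves its minimizers unchanged.

> **Algorithm 1 (NestedOCO).** Set $F_1=\psi/\eta$. For $t=1,\dots,T$:
>
> 1. Let the target $z_t$ minimize $F_t$ over $\widetilde{\mathcal Y}$.
> 2. Query a non-convex optimization oracle for $x_t\in\arg\min_{x\in\mathcal X}\|D_t(x,y_{t-1})-z_t\|^2$, and play it.
> 3. Observe $f_t$, take a subgradient $g_t$ of $f_t$ at $z_t$, and set $F_{t+1}=F_t+\langle g_t,\cdot\rangle$.

**Theorem 1 (Brown et al., 2024).** *On every $\rho$-locally controllable instance, and against all convex $L$-Lipschitz losses, NestedOCO makes $T$ oracle queries and satisfies*

$$\mathrm{Reg}_T\le B:=2L\sqrt{\Big(1+\frac{R}{r\rho}\Big)\frac{TG}{\gamma}} .$$

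The proof is in Appendix A. It shows that

$$y_t=z_{t+1}+\delta v_t\qquad\text{with }\|v_t\|\le r\rho .$$

The point $z_{t+1}$ is chosen after $g_t$ is seen, so its total linearized loss exceeds that of $(1-\delta)y^*$ by at most $G/\eta$. It remains to compare $\delta v_t$ with $\delta y^*$, and these are at most $\delta(R+r\rho)$ apart. Neither $\psi$ nor the losses need be differentiable. The proof also yields the step bound $\|y_{t+1}-y_t\|\le\eta L/\gamma$ used in the applications of Brown et al. (2024).

### 3.2 A Matching Lower Bound

One might hope to simplify further by avoiding the contraction and its cost, which is the source of the factor $\kappa=R/(r\rho)$. In fact no algorithm can avoid this cost.

**Proposition 1.** *Let $\rho\in(0,1]$, $R\ge 6r$ and $T\ge\kappa$. There are a $\rho$-locally controllable instance in $\mathbb R^3$ and a random sequence of affine $L$-Lipschitz losses on which every algorithm has expected regret at least $LR\sqrt{\kappa T}/20$.*

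With $\psi(y)=\|y\|^2/2$, $\gamma=1$ and $G=R^2/2$, Theorem 1 gives regret at most $2LR\sqrt{\kappa T}$. It is therefore tight to within a factor of $40$ in this range. We prove Proposition 1 in Appendix B; it plays no part in the proof of Theorem 1.

## A Analysis for NestedOCO

**Proof of Theorem 1.** Each $F_t$ is $\mu$-strongly convex with $\mu=\gamma/\eta$, and the parameters satisfy

$$L/\mu=\delta r\rho,\qquad G/\eta=\delta(R+r\rho)LT=B/2. \tag{1}$$

If $\delta\ge1$, then $B\ge 2RLT$, which bounds the regret of any play. So let $\delta<1$. By convexity,

$$\mathcal B_{\delta r}(z)\subseteq(1-\delta)\mathcal Y+\delta\mathcal Y=\mathcal Y\qquad\text{for all }z\in\widetilde{\mathcal Y}. \tag{2}$$

Convex functions are continuous and have subgradients at interior points. Hence $z_1,\dots,z_{T+1}$ and $g_1,\dots,g_T$ exist, and $\|g_t\|\le L$ by the Lipschitz condition.

Put $m_t=F_t(z_t)$ and $d_t=\|z_{t+1}-z_t\|$. In the definition of strong convexity, take $F=F_t$, $z=z_t$ and $u\in\widetilde{\mathcal Y}$, so that the left side is at least $m_t$. Subtracting $m_t$, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives

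$$F_t(u)\ge m_t+\tfrac\mu2\|u-z_t\|^2. \tag{3}$$

Apply (3) to $F_t$ at $z_{t+1}$, and to $F_{t+1}=F_t+\langle g_t,\cdot\rangle$ at $z_t$:

$$\langle g_t,z_{t+1}\rangle+\tfrac\mu2d_t^2\ \le\ m_{t+1}-m_t\ \le\ \langle g_t,z_t\rangle-\tfrac\mu2d_t^2 . \tag{4}$$

*Reachability.* The two ends of (4) give $\mu d_t^2\le\langle g_t,z_t-z_{t+1}\rangle\le Ld_t$. By (1) and (2), $d_t\le\delta r\rho\le\rho\,\pi(z_t)$, so $z_{t+1}$ is reachable from $z_t$. Since $z_1=0=y_0$, each of the $T$ oracle queries hits its target exactly. Thus

$$y_t=z_t=z_{t+1}+\delta v_t\qquad\text{with }\|v_t\|\le r\rho .$$

*Regret.* Fix $y^*\in\mathcal Y$ and let $u=(1-\delta)y^*\in\widetilde{\mathcal Y}$. Summing the left inequality of (4) gives

$$\sum_{t=1}^T\langle g_t,z_{t+1}\rangle\le m_{T+1}-m_1\le F_{T+1}(u)-F_1(0)\le\frac G\eta+\sum_{t=1}^T\langle g_t,u\rangle .$$

As $y_t-y^*=(z_{t+1}-u)+\delta(v_t-y^*)$, we conclude that

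$$\sum_{t=1}^T\big(f_t(y_t)-f_t(y^*)\big)\le\sum_{t=1}^T\langle g_t,y_t-y^*\rangle\le\frac G\eta+\delta(r\rho+R)LT=B. \qquad\blacksquare$$

## B Analysis for the Lower Bound

**Proof of Proposition 1.** Let $a=R/2$ and $c=4r/R\le 2/3$. For $y=(p,q,w)$, put $h(y)=a-q$, and define the wedge

$$\mathcal Y=\{(p,q,w):\ |p|\le a,\ |q|\le a,\ |w|\le c(a-q)\}.$$

Its defining planes lie at distance $a\ge r$ or $2r/\sqrt{1+c^2}\ge r$ from the origin. Its points have squared norm at most $2a^2+16r^2\le R^2$. Thus $\mathcal B_r(0)\subseteq\mathcal Y\subseteq\mathcal B_R(0)$. Moving along the third coordinate shows that $\pi(y)\le c\,h(y)$. Take $\mathcal X=\mathcal B_1(0)$ and $D_t(x,y)=y+\rho\pi(y)x$, which is $\rho$-locally controllable.

Let $H=\lfloor 1/(\rho c)\rfloor=\lfloor\kappa/4\rfloor$. Since $6\le\kappa\le T$, we have $\kappa/8\le H\le T$. Split the rounds into consecutive blocks of length $H$, with the last possibly shorter. For each block $I$, draw an independent uniform sign $\sigma_I$ and set

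$$f_t(y)=\frac{L}{\sqrt2}\big(\sigma_I\,p+h(y)\big)\qquad\text{for }t\in I.$$

Consider any algorithm, with states $y_t=(p_t,q_t,w_t)$, and a block $I$ beginning at round $j$. The dynamics give $|p_t-p_j|\le\rho c\sum_{s\in I}h(y_s)$ for all $t\in I$. Since $h\ge0$ on $\mathcal Y$ and $H\rho c\le1$,

$$\sum_{t\in I}\big(\sigma_Ip_t+h(y_t)\big)\ \ge\ |I|\,\sigma_Ip_j+(1-H\rho c)\sum_{s\in I}h(y_s)\ \ge\ |I|\,\sigma_Ip_j .$$

The state $y_j$ is fixed before $\sigma_I$ is revealed, so the right side has mean zero. The algorithm's expected total loss is therefore nonnegative.

The better of the two states $(\pm a,a,0)$ has total loss $-La|S|/\sqrt2$, where $S=\sum_I|I|\sigma_I$. We have

$$\mathbb E S^2\ge\lfloor T/H\rfloor H^2\ge TH/2\ge\kappa T/16 .$$

Expanding the fourth power gives $\mathbb E S^4\le3(\mathbb E S^2)^2$. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{(\mathbb E S^2)^{3/2}}{(\mathbb E S^4)^{1/2}}\ge\sqrt{\kappa T/48}.$$

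The expected regret is thus at least $LR\sqrt{\kappa T/384}\ge LR\sqrt{\kappa T}/20$. $\blacksquare$
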